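# The approximation threshold of the simple assembly line balancing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simple assembly line balancing problem type 1 (SALBP-1) asks for the fewest workstations for a given cycle time. Greedy procedures are within a factor 2 of the optimum, and no polynomial procedure achieves a factor below 3/2 unless P = NP. We close this gap at the harmonic constant $h=1.69103\ldots$ For every fixed $\varepsilon>0$ we give a deterministic polynomial procedure with ratio $h+\varepsilon$, for arbitrary precedence relations. Starting from a hardness result for sparsest cut proved in 2026 preprints, we show that ratio $h-\varepsilon$ is impossible unless P = NP. Both statements extend to SALBP-E when the cycle time is bounded above and the number of workstations is bounded only below. When the number of workstations is bounded above instead, as in SALBP-2, the same hardness result shows that the classical factor 2 is optimal unless P = NP.

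*MSC:* 90C27, 68W25.

*Keywords:* Assembly line balancing, SALBP, approximation algorithms, hardness of approximation.

## 1. Introduction

In the simple assembly line balancing problem (SALBP), tasks with known process times are assigned to the ordered workstations of a line. No task may be placed after one of its successors, and no load may exceed the cycle time $ct$. In the nomenclature of Baybars (1986), SALBP-1 minimises the number $m$ of workstations for a given $ct$, and SALBP-2 minimises $ct$ for a given $m$. SALBP-E minimises the line capacity $m\cdot ct$, and thus maximises the efficiency, under bounds on $m$ or $ct$. We allow empty workstations.

Corominas, García-Villoria and Pastor (2016) solve SALBP-E by integer programming and turn to heuristics for large instances. Their elementary bounds on the line capacity are at most a factor 2 apart, which raises the question of how much more a polynomial heuristic can guarantee. For SALBP-1, the greedy heuristics studied by Wee and Magazine (1982) have ratio 2, and Queyranne (1985) excluded every ratio below 3/2 unless P = NP. To the best of our knowledge, these are still the best published bounds.

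The aim of this study is to determine the exact ratio. Let $s_1=2$ and $s_{i+1}=s_i(s_i-1)+1$, and put

$$h=\sum_{i\ge1}\frac1{s_i-1}=1+\frac12+\frac16+\frac1{42}+\dots=1.69103\ldots$$

In bin packing, $h$ is the ratio of particular heuristics (Baker and Coffman, 1981; Lee and Lee, 1985). With precedence relations it becomes the limit for all polynomial heuristics.

**Theorem 1.** *For every fixed $\varepsilon>0$, a deterministic polynomial procedure solves SALBP-1 within a factor $h+\varepsilon$. The same holds for SALBP-E with the constraints $m\ge m_{min}$ and $ct\le ct_{max}$.*

**Theorem 2.** *Let $\varepsilon>0$. By the sparsest cut result quoted as Theorem 9, unless P = NP no polynomial procedure has*

*(a) ratio $h-\varepsilon$ for either problem of Theorem 1;*

*(b) ratio $2-\varepsilon$ for SALBP-2, or for SALBP-E with the constraints $m_{min}\le m\le m_{max}$.*

The factor 2 in (b) is attained by cutting any topological order into $m$ (respectively $m_{min}$) parts of load at most $t_{sum}/m+t_{max}$. Theorem 1 does not depend on Theorem 9.

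The procedure removes large sets of mutually unrelated tasks until what remains can be enumerated. The removed tasks are grouped by size and used to fill the idle time of the remaining ones.

Reinserting removed tasks by their deadlines comes from work on unit jobs by Levey and Rothvoss (2016), Li (2021) and Das and Wiese (2022). Subproblems with bounded descriptions appear in OpenAI (2026a) and Jansen (2026). Our removal step is closest to that of Jansen and Ohnesorge (2027), who remove jobs on both sides of a cut until few jobs describe the rest. We also choose the later cuts so that the removed tasks can be spread over the idle time. Charging idle time to the next workstation follows the analysis of First Fit by Johnson et al. (1974).

For the lower bounds, we use layered graphs of the kind conjectured to be hard by Bazzi and Norouzi-Fard (2015), following Svensson (2011). Jansen and Ohnesorge (2027) derived such a gap from sparsest cut. We include a proof of the form that we need.

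Section 2 gives the terminology and an assignment rule. Section 3 treats short lines, and Section 4 shows how to fill their idle time. Section 5 presents the procedure and proves Theorem 1. Section 6 proves Theorem 2, and Section 7 concludes.

## 2. Terminology, weights and the deadline rule

Until Section 6 the cycle time is 1. We use the following notation.

- $n$ is the number of tasks, $t(x)\in(0,1]$ is the time of task $x$, and $t(Z)$ is the total time of a set $Z$.
- $\prec$ is the transitive closure of the precedence relations. Subsets inherit it.
- An *ideal* (a *filter*) of a set is a subset closed under predecessors (successors) in that set.
- $\mathrm{hull}(Z)$ consists of $Z$ and all tasks between two tasks of $Z$. A set equal to its hull is *convex*.
- A *balance* of a set is a feasible assignment of it to ordered workstations.
- $\eta$ is a small constant with $1/\eta$ a multiple of 34, and $\delta=\eta^2$. A task is *large* if its time exceeds $\delta$, and *tiny* otherwise.

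In Sections 2–5, $O(\cdot)$ hides absolute constants only.

For $y\in(0,1]$, let $k(y)=\lfloor1/y\rfloor$ and $b(y)=1/(k(y)(k(y)+1))$. Define

$$w(y)=\begin{cases}1&y>1/2,\\ 4y/3&1/5<y\le1/3,\\ y+b(y)&\text{otherwise.}\end{cases}$$

Then $1/k(y)\le w(y)\le2y$. For $y\le1/2$ we have $y+b(y)\le w(y)\le3y/2$. For $y\le1/5$ we have $w(y)\le\min\{6y/5,\ y/(1-y)\}$.

We use the inequality of Lee and Lee (1985): if $\sum y_i\le1$, then $\sum1/k(y_i)\le h$. It implies

$$\sum y_i\le1/2\quad\Longrightarrow\quad\sum w(y_i)\le\sum y_i+h-3/2.\tag1$$

Indeed, if all $y_i\le1/3$, the excess of the weights over the times is at most $1/6$. Otherwise the excess equals $\sum b(y_i)$. Shorten each $y_i$ to just above $1/(k(y_i)+1)$, add a time just above $1/2$, and fill up to 1 with small times. The inequality then gives $3/2+\sum b(y_i)\le h$.

The *type* of a large task is its time rounded up to a multiple of $1/(1/\delta)!$. Its *weight* $\omega(x)$ is $w$ of its type. Tiny tasks form one more type, with $\omega(x)=t(x)w(\eta)/(\eta-\delta)$. Thus $\omega(x)\le(1+3\eta)w(t(x))$, and every workstation has weight at most 3. A *run* in a sequence of tasks is a maximal stretch of one type. A run of weight $\omega$ fits, in order, into $\omega+1$ workstations.

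**The deadline rule.** The data are:

- tasks with weights $v\ge0$, and cells $1,\dots,L$ with capacities $p_c$;
- integers $0\le r(x)<d(x)\le L+1$, both non-decreasing along $\prec$;
- a topological order in which $d$ is non-decreasing.

Cell $c$ is *admissible* for $x$ if $r(x)<c<d(x)$. For $c=1,\dots,L+1$, first put the unassigned tasks with $d(x)=c$, in order, into the *gap* before cell $c$. Then, if $c\le L$, add unassigned tasks with $r(x)<c$ to cell $c$, in order, until its weight reaches $p_c$ or none is left.

**Lemma 3.** *The resulting sequence respects $\prec$, and each cell exceeds its capacity by at most one task. The weight put into gaps is at most the weight left unassigned by any fractional assignment to admissible cells within the capacities.*

*Proof.* A predecessor is available no later than its successor and comes first in the order. This gives the first claim, and the second is immediate.

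Let the last gap of positive weight be the one before cell $d$. Let $s<d$ be the last cell that stayed below capacity or took a task with deadline above $d$, with $s=0$ if there is none. Every task put into cells $s+1,\dots,d-1$, or into the gaps before cells $s+1,\dots,d$, has $r\ge s$ and deadline at most $d$. These tasks admit only cells $s+1,\dots,d-1$, all of which reached capacity. Any fractional assignment therefore loses at least the weight of these gaps. Repeat the argument with the earlier gaps. ∎

## 3. Enumeration of short lines

Let $\Lambda$ be a constant. Even a line with two workstations is hard to balance exactly, but it suffices to give some room to every second workstation.

**Lemma 4.** *For a set $W$ with $t(W)\le\Lambda$, one can compute in polynomial time a list $\mathcal B(W)$ of balances with the following property. Take any balance of $W$ with at most $3\Lambda$ workstations. Label each workstation* rigid*,* elastic *or* double*, so that elastic ones have load at most $1-\eta$, and no two consecutive ones are both rigid or both double. Then some balance in the list replaces each workstation, of load $\ell$,*

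- *by one of load at most $\ell$, if it is rigid;*
- *by one of load at most $\ell+\eta$, if it is elastic;*
- *by two of loads at most $\ell$ and $\eta$, in some order, if it is double.*

*Proof.* Add a first and a last task of time zero and regard them as large. We modify the given balance until it has a form that can be enumerated.

For one or several consecutive workstations, the *core* is the hull of their large tasks. Their other tasks are *left* if they have no large predecessor there, and *right* otherwise. The left tasks form an ideal and the right tasks form a filter.

Beside each double workstation insert an empty elastic one, on the side of the heavier of its left and right parts. Denote the time of that part by $\alpha$. A *group* is a maximal stretch of non-elastic workstations. It is either a single double workstation, or a rigid workstation $U$ with at most one double on each side.

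*Step 1: making room.* For each group choose $\theta\in\{2\delta,200\delta,20000\delta\}$ so that none of its values $\alpha$ lies in $[\theta,100\theta)$. From a double with $\alpha\ge100\theta$, move time between $50\theta$ and $50\theta+\delta$ to its inserted neighbour, and relabel it elastic. Each remaining double has time less than $\theta$ on either side of its own core.

Suppose that $U$ is absent, or has time less than $6\theta$ outside the core of the remaining group. Move all tasks outside that core to the elastic neighbours of the group. The group now equals its core, and we call it *sealed*.

Otherwise $U$ has time at least $3\theta$ on one side, say the left. Move out of the group an ideal of its left tasks, consisting of those in the left double, if any, and of time between $3\theta$ and $3\theta+\delta$ from $U$. Relabel $U$ elastic. Each remaining double is now a group by itself, and we seal it as before. This returns less than $2\theta$ to $U$.

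A relabelled double receives at most $10\theta$. Hence every relabelled workstation ends at least $2\delta$ below its original load. The other elastic workstations have gained $O(\delta)$.

*Step 2: splitting a sealed group.* Delete the cores of its doubles from the group and call the rest $K$. Let $\beta$ and $\beta'$ be the times of $K$ in the left and right double, or zero where there is none. Each double has lost its heavier part. It can therefore hold its core plus $2\beta$, respectively $2\beta'$, within its original load.

Let $X$ consist of the tasks of $K$ that, with their predecessors in $K$, have time at most $\beta$. Define $Y$ likewise with successors and $\beta'$. List the ideal $X$ topologically, with $X\setminus Y$ first, and take the shortest prefix $A$ of time at least $\beta$. Take the shortest suffix $A'$ of $Y\setminus A$ of time at least $\beta'$, or all of $Y\setminus A$ if there is none.

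Then $t(A)\le2\beta$ and $t(A')\le2\beta'$. If $t(A')<\beta'$, then $A$ meets $Y$, so $A\cup A'=X\cup Y$. This set contains all tasks of $K$ that were in the doubles. In both cases $t(A\cup A')\ge\beta+\beta'$. We give $A$ and $A'$ to the doubles and the rest of $K$ to $U$, whose load does not increase. The split is determined by two thresholds and two lengths, each with $O(n)$ relevant values.

*Step 3: the other tiny tasks.* Apply the deadline rule with $v=t$ and with the elastic workstations as cells. A cell is admissible if it is compatible with the positions of the large tasks. Its capacity is its present tiny time, rounded up to a multiple of $\delta$. By Lemma 3 the gaps are empty, and each load grows by at most $2\delta$. A task related to a task of a sealed group is related in the same direction to a large task of that group. All precedences therefore hold.

The positions of the boundedly many large tasks, the labels, the splits and the capacities can be enumerated in polynomial time. We keep the feasible results. ∎

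We also put into $\mathcal B(W)$ a next-fit balance of a topological order. It has at most $2t(W)+1$ workstations.

## 4. Filling the idle time

### 4.1. Filling with tasks of one size

A *block* is a number $a\in[0,1]$. It will be the time of the tasks kept at one workstation of an optimal balance. A block is *light* if $a<1/2$, *heavy* if $1/2\le a\le1-\eta$, and *full* otherwise. Its *credit* is

$$u(a)=\begin{cases}a/(1-a)&a<1/6,\\ 3a/2&1/6\le a\le1/3,\\ \min\{8a/5-1/30,\ 6a/5+2/15,\ 2/3\}&1/3<a<1/2,\\ a+1/2&a\text{ heavy},\\ 5/3&a\text{ full}.\end{cases}$$

Put $\psi(a)=u(a)-a$. On $[1/6,1/2)$ we have $u(a)\ge\min\{3a/2,2/3\}\ge4a/3$ and $\psi(a)\ge\min\{a/2,1/6\}$. Consequently,

$$\text{one or two light blocks of total at least }1/2-2\eta\text{ have total }\psi\text{ at least }1/6-O(\eta).\tag2$$

We place blocks, in order, together with copies of a time $y$. A rigid workstation may have load 1, and an elastic one load $1-\eta$. A double counts as two workstations. One holds a full block, and the other holds as many copies as fit within $1-\eta$. Elastic and double workstations are called *buffers*.

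**Lemma 5.** *Let $0<y\le1/2$. Any sequence of blocks can be placed in rounds of at most four workstations. Each round ends with a buffer, no two rigid workstations are consecutive, and each double follows a rigid one. After each round, the number $N$ of workstations used satisfies*

$$N\le\tfrac23\,\#\{\text{light blocks placed}\}+\tfrac53\,\#\{\text{other blocks placed}\},\tag3$$

$$N\le\sum_{a\text{ placed}}u(a)+w(y)\,\#\{\text{copies placed}\}+\tfrac12+O(\eta N).\tag4$$

*The last round may be cut short when the blocks run out, at an additive cost $O(1)$.*

*Proof.* Write $k$, $b$, $w$ for $k(y)$, $b(y)$, $w(y)$. The *bonus* of a workstation is the sum of $\psi$ over its blocks, plus $w-y$ for each copy. Its *deficit* is its idle time minus its bonus. Inequality (4) bounds the sum of the deficits. A double has total deficit at most $2-5/3-1/2=-1/6$.

Estimates of bonuses and deficits below omit terms $O(\eta)$. Conditions for fitting are exact.

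Let $a_1,a_2,a_3$ be the next blocks. The following rounds are used for every $y$, the first applicable one being chosen.

- (i) If $a_1$ is heavy, put it into a buffer.
- (ii) If $a_1$ is full, or $a_1,a_2$ are light with $a_1+a_2>1-\eta$, put this block or pair into a rigid workstation. Put the next block into a buffer.
- (iii) If one or two light blocks are followed by a full one, use a buffer for the light blocks, a rigid workstation for the full block, and a buffer for the next block.

These rounds satisfy (3). A rigid workstation has deficit $-2/3$ with a full block and $-1/3$ with the pair in (ii).

**Case $k\ge3$.** Workstations are filled with as many copies as fit. We show that every round has deficit at most zero. A buffer has deficit at most $y\le1/3$, and at most $y-1/2$ if it holds a heavy block. This settles (i)–(iii).

If one or two light blocks are followed by a heavy one, use two buffers. For $k\ge4$ the deficit is at most $2y-1/2\le0$. For $k=3$, a buffer with one or two light blocks has deficit at most $1/6$, which suffices:

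- with at least two copies, it is at most $y/3$;
- with one copy, the blocks total at least $1/3-\eta$, so it is at most $2y/3-1/15$;
- with no copy, it is at most $1/3-1/6$ by (2).

It remains to treat three light blocks with $p=a_1+a_2\le1-\eta$. We put either two blocks into one workstation or three blocks into two, so (3) holds.

*Subcase $p\ge1/2-2\eta$.* Try a buffer with $a_1,a_2$. By (2), its deficit is at most zero if $k\ge6$, or if $k=5$ and it holds a copy. If $k\in\{3,4\}$ and it holds a copy, the copies take at least half of $1-p$. Credits and weights then total at least $p+\frac16+\frac23(1-p)\ge1$.

Suppose it holds no copy, so that $p>1-\eta-y$. For $k\ge4$, the credits exceed 1. For $k=3$, let $a^-\le a^+$ be the two blocks.

If $a^-<1/6$, then $a^-,a^+,y$ are within $\eta$ of $1/6,1/2,1/3$. They fill a rigid workstation of bonus $1/30+1/6+1/9$, which pays for a buffer with $a_3$.

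If $a^-\ge1/6$, the credits reach 1 unless $a^+>4/9$ and $a^-<2/9$. In that remaining situation we use two bounds.

- A buffer whose blocks all lie in $[1/6,1/2)$ has deficit at most $1-\frac43(1-y)=w-\frac13$.
- The deficit is at most $\frac13-w$ for three copies alone, for a light block of at least $4/9$ with a copy, and for $a^-$ with two copies. The last claim uses $a^-\ge1/2-y$.

If $a_3<1/6$, use a rigid workstation with three copies, followed by a buffer with all three blocks. Otherwise split the blocks as $a_1\mid a_2,a_3$ if $a_2+a_3\le1-\eta$, and as $a_1,a_2\mid a_3$ if not. In each case the two bounds cancel.

*Subcase $p<1/2-2\eta$.* Put $\kappa=3/5$ for $k=3$ and $\kappa=1/2$ for $k\ge4$. For every light $a$ and every integer $i\ge0$,

$$ib-\psi(a)\le\kappa\big(i/(k+1)-a\big)^+.\tag5$$

For $a\ge a_0=\min\{1/6,1/(k+1)\}$, this follows from $\psi(a)\ge a/k$. For $a<a_0$, the worst case is $i=1$. There $\psi(a)=a^2/(1-a)$ has slope below $1/2$, and this expression gives equality at $a_0$.

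Increase $a_2$ and $a_3$ by $\eta$ for the purpose of fitting. Let $0=z_0\le z_1\le z_2\le z_3\le1$ be the partial sums. Put $s=y-1/(k+1)$, and write

$$z_j+(k+1)s=i_jy+e_j,\qquad 0<e_j\le y,\quad i_j\text{ an integer}.$$

Then $i_0=0$ and $e_0=(k+1)s$. A workstation with blocks of total $z_j$ holds $k-i_j$ copies and has idle time $y-e_j$. Let $f_j=(i_j-i_{j-1})b-\psi(a_j)$. By (5),

$$f_j\le\kappa(e_{j-1}-e_j-s)^+.$$

A buffer with $a_1,a_2$ has deficit at most $s-e_2+f_1+f_2$. Use it if this is at most zero. We may thus assume $e_2<s+f_1+f_2$.

Consider the three rounds that put the first $j\in\{0,1,2\}$ blocks into a rigid workstation and the others into a buffer. If round 1 or 2 holds more copies than round 0, its idle time is below $y$ and its bonus is at least $(k+1)b\ge y$. We then use it.

Otherwise, comparing the idle times of rounds 0 and 1 gives $e_1<e_0+e_3$. Hence

$$f_1+f_2\le\kappa(\max\{e_0,e_1\}-s)\le\kappa(ks+e_3),\qquad f_3\le\kappa(f_1+f_2-e_3)^+\le\kappa^2ks.$$

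Round 0 then has deficit at most

$$(1-kw)+s-e_3+f_1+f_2+f_3\le(1-kw)+s+(\kappa+\kappa^2)ks.$$

For $k\ge4$ we have $1-kw\le-ks$ and $\kappa+\kappa^2=3/4$. For $k=3$ we have $1-3w=-4s$ and $\kappa+\kappa^2<1$. The deficit is at most zero in both cases.

**Case $k=2$.** Here $w-y=1/6$. To *complete* an elastic workstation means to add the following blocks while they fit, and then copies while they fit. Its idle time is then at most the minimum of $y$ and the next block.

We maintain that, at the start of a round, the accumulated deficit is at most $\mu=\min\{y,a_1\}$. If a round ends with a completed buffer, it suffices that its bonuses cover $\mu$ and the idle times of its other workstations. A double acts as a completed buffer with no idle time and bonus $1/6$.

In (i)–(iii), each elastic workstation receives one copy if it fits, and is then completed. By (2), every buffer has bonus at least $1/6$. The three rounds therefore have bonuses at least $1/2$, $1/2$ and $1$, which suffices.

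For the other rounds, let $a$ and $a'$ be the next two blocks, with $a$ light. To *open a workstation with threshold $g$*, put in $a$ and $a'$ if $a'$ is light, $a'\ge g-2\eta$ and $a+a'+y>1-\eta$. Otherwise put in $a$ and a copy. Then complete the workstation, or declare it rigid if its load already exceeds $1-\eta$. By (2) and the bound on $\psi$, its bonus is at least $g$ whenever $g\le\min\{a,1/3\}$.

Open $S_1$ with threshold $\mu$. Let $g$ be its idle time, $B_1$ its bonus and $z$ its second opening item. If $\mu>1/3$, then

$$z\ge\mu,\qquad g\le1-a_1-z,\qquad B_1\ge\psi(a_1)+1/6\ge1/3.\tag6$$

The round ends with $S_1$ if it holds at least two blocks and either $\mu\le1/3$ or the next block is at least $1/3$. If $\mu\le1/3$, then $B_1\ge\mu$. Otherwise the accumulated deficit becomes at most $\mu+g-1/3\le1/3$, as required.

If $S_1$ holds one block and $a_2$ is heavy, add a completed buffer for $a_2$. Its bonus $1/2$ suffices, because either $B_1\ge\mu$ or $\mu+g\le2/3$.

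In the remaining cases the next block is below $1/3$, or it is $a_2<\mu-2\eta$. Open $S_2$ with threshold $g$. It is a buffer, and $g$ is at most both $1/3$ and its first block.

Suppose $S_1$ holds one block and $a_3$ is light. Then either $a_2+a_3+y\le1-\eta$ or $a_3>1-y-a_1\ge g$, so $S_2$ holds $a_3$ too. Thus, if both workstations hold a single block, $a_3$ is heavy. In that event we add a completed buffer for $a_3$, whose bonus covers the idle time of $S_2$. This proves (3).

It remains to show $B_1+B_2\ge\mu+g$, where $B_2$ is the bonus of $S_2$. This is clear if $\mu\le1/3$. Otherwise (6) gives $\mu+g/2\le1/2$, and there are three possibilities.

1. *An opening block of $S_2$ is below $1/6$.* Then $g\le1/6$ and $B_2\ge1/6+g^2/(1-g)$. If $a_1\ge4/9$, then $\mu+g\le1-a_1=\psi(a_1)+1/3$. If $a_1<4/9$, use $g^2/(1-g)\ge g/2-1/20$ and
$$\mu+g/2\le\min\{a_1+1/12,\ 1/2\}\le\psi(a_1)+17/60.$$
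2. *$S_2$ is opened with two blocks in $[1/6,1/3]$.* Then $B_2\ge\max\{g,(1-y)/2\}$. If $z=y$, then $\mu+g\le1-y\le1/3+(1-y)/2$. If $z=a_2$ and $a_1,a_2\le4/9$, then $B_1\ge\mu$. Otherwise $\mu+g\le5/9<1/3+1/4$.
3. *In all other cases* $B_2\ge1/6+g/2$, so $B_1+B_2\ge1/2+g/2\ge\mu+g$. ∎

### 4.2. Choice of the fillers

A *strategy* declares some types to be *fillers*. We put $v(x)=\omega(x)$ for fillers and $v(x)=0$ for other tasks. Let $q=1/17$.

- In strategy $A$, the fillers are all tasks of time at most $1/2$. It has probability $1-q$.
- In strategy $B_\tau$, for $\tau=1/2+\eta,\,1/2+2\eta,\dots,1/2+q$, the fillers are the tasks with time in $(1/2,\tau]$. Each has probability $\eta$.

The probabilities serve only in the analysis, since the procedure tries every strategy.

A *word* is a sequence of filler types. A large type $y$ stands for time $y$ and weight $w(y)$. The tiny type stands for time $\eta$ and weight $w(\eta)$. Let $N(W,\sigma)$ be the fewest workstations obtained by distributing the word $\sigma$, in order, over a balance in $\mathcal B(W)$ and newly inserted workstations.

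For $t(W)\le\Lambda$ and an integer $0\le P\le3\Lambda$, define

$$F_0(W,P)=\max\{N(W,\sigma)-C\,\mathrm{runs}(\sigma):\ \sigma\text{ has weight at most }P\},$$

where $C$ is a large absolute constant. There are boundedly many such words, so $F_0$ is computable in polynomial time. Put $F_0=\infty$ for other arguments.

**Lemma 6.** *Divide the tasks of a balance with $m_0\le\Lambda$ workstations into a kept set $W$ and a removed set $R$. For each strategy, let $P=\lfloor v(R)\rfloor$ and $\Phi=F_0(W,P)+\omega(R)-P$. The mean of $\Phi$ over the strategies is at most $(h+O(\eta))m_0+O(1)$.*

*Proof.* We omit errors $O(\eta m_0+1)$. For one workstation, let $a$ be its kept time and $T$ the sum of $w(t(x))$ over its removed tasks. Put $c(\tau)=0$ if it has a removed task with time in $(1/2,\tau]$ and $a\le1-\eta-\tau$. Otherwise put $c(\tau)=2$ if $a$ is full, and $c(\tau)=1$ if not. We first show

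$$(1-q)u(a)+T+\eta\sum_\tau c(\tau)\le h+O(\eta).\tag7$$

For a full block, the left side is at most $86/51+O(\eta)$, and $86/51<h$. For a heavy block, use (1). For a light block with no removed task above $1/2$, use $T\le\frac32(1-a)$ and $u(a)\le\frac32a+\frac1{120}$.

Now suppose that a task of time $1/2+z$ is removed, with $z>0$. Put $g=1/2-a$ and $T'=T-1$. The other removed tasks have total time at most $g-z$, and $\eta\sum c(\tau)\le z+(q-g)^++O(\eta)$. It suffices to prove

$$\tfrac{16}{17}u(a)+T'+z+(q-g)^+\le h-1.$$

- If $a<1/6$, then (1) gives $T'+z\le h-1-w(a)$, with $w(0)=0$. Moreover $u(a)\le\frac{21}{20}w(a)$, since $b(a)\ge a^2/(1+a)$.
- If $1/6\le a\le3/10$, then $T'+z\le4g/3$, and the left side is at most $2/3+4a/51<0.691$.
- If $3/10\le a\le1/3$, then $T'+z\le6g/5$, and the left side is below $0.68$.
- If $a>1/3$, then $T'+z\le g/(1-g)$. The resulting bound is convex between the points $g=0,\frac1{18},\frac1{12},\frac16$, and is below $0.69$ at each of them.

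This proves (7). Sums below run over the $m_0$ workstations.

For $B_\tau$, give each block its own workstation. Full blocks are alternately rigid and double, and the others are elastic. A workstation with $c(\tau)=0$ has room for a filler. Lemma 4 gives $\Phi\le\sum(c(\tau)+T)$. The next-fit balance also gives $\Phi\le2m_0$, because $w(y)\le2y$.

For $A$, take a word attaining $F_0$. Apply Lemma 5 with the time of its first run as $y$, until that run is used up. Finish the current round with imaginary copies, and continue with the next run. Each change costs $O(1)$ in (4), which the term $C\,\mathrm{runs}(\sigma)$ pays. If the word ends first, continue with imaginary copies. If the blocks end first, pack the rest of the word by runs. Lemma 4 turns this plan into a balance from $\mathcal B(W)$ with the word inserted.

If the word ends first, (3) gives $\Phi\le5m_0/3$, since every removed task above $1/2$ accompanies a light block. The mean is then at most $\left(\frac{16}{17}\cdot\frac53+\frac2{17}\right)m_0<hm_0$.

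Otherwise (4) gives $\Phi\le\sum(u(a)+T)$, and (7) bounds the mean. ∎

## 5. Recursive procedure

### 5.1. Description

Put $D=1/\eta$ and $L_{max}=(D+1)^D$. The constants $M$ and $\Lambda$ are chosen sufficiently large in terms of $\eta$. Let $\mathcal W$ consist of the set $\mathcal T$ of all tasks and the hulls of at most $2M$ tasks. It has polynomial size.

Fix a strategy. A *state* is a pair $(W,P)$ with $W\in\mathcal W$ and an integer $0\le P\le3n$. The number $P$ is the filler weight supplied from outside $W$.

A *division* of $W$ consists of disjoint subsets $W_1,\dots,W_L\in\mathcal W$ of $W$, with $L\le L_{max}$, and integers $p_c,p'_c\ge0$ with $p_c+p'_c\le3n$. No task of a later subset may precede a task of an earlier one.

Let $X=W\setminus\bigcup W_c$. For $x\in X$, let $r(x)$ be the last index $c$ such that $W_c$ contains a predecessor of $x$, or 0 if there is none. Let $d(x)$ be the first index with a successor, or $L+1$. Convexity gives $r(x)<d(x)$. If $c$ is admissible for $x$, then $x$ is unrelated to all of $W_c$.

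The *depth* of $x$ is the greatest number of large tasks in a chain of $X$ ending at $x$. Sort $X$ by $d$, then by $r$, then by depth, and then by type with the tiny type last. Break ties topologically. This is a topological order.

Apply the deadline rule with weights $v$ and capacities $p_c$. Let $X_c$ be the sequence in cell $c$, and let $\rho$ be the total number of runs in all cells and gaps. If $H$ is the greatest depth, then

$$\rho\le C_\eta(H+1),\tag8$$

where $C_\eta$ depends only on $\eta$. Indeed, there are at most $(L+2)^2(H+1)$ sorting classes per type, and a cell interrupts at most one class.

For $j\ge1$, let $F_j(W,P)$ be the minimum of $F_0(W,P)$ and, over all divisions,

$$\sum_cF_{j-1}(W_c,p_c+p'_c)+\omega(X)-\sum_cv(X_c)+\Big(P-\sum_cp'_c\Big)^++C''(\rho+L).\tag9$$

Here $C''$ is a large absolute constant. Figure 1 summarises the procedure.

> **For** each strategy **do**
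> &emsp;Compute $F_0$ for all states
> &emsp;**For** $j=1,\dots,n$ **do** compute $F_j$ for all states by (9)
> Select the strategy with the smallest $F_n(\mathcal T,0)$
> **Return** the balance given by Lemma 7 for this strategy

*Figure 1: Recursive procedure for SALBP-1.*

**Lemma 7.** *There is an absolute constant $C'$ with the following property. Let $\sigma$ be a sequence of tasks unrelated to all of $W$. One can construct a balance of $W$ together with $\sigma$, keeping the order of $\sigma$, whose number of workstations is at most*

$$F_j(W,P)+\omega(\sigma)-\min\{P,v(\sigma)\}+C'\,\mathrm{runs}(\sigma).$$

*Proof.* Suppose the value is $F_0$. Cut each run of tiny fillers into pieces of time in $(\eta-\delta,\eta]$ and one remainder. These pieces and the large fillers form a word. Insert its longest prefix of weight at most $P$, as in the definition of $F_0$. Pack the other tasks by runs into new workstations, splitting an existing workstation where the order requires it. They cost their weight plus $O(1)$ per run.

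Suppose the value is (9). Cut $\sigma$ into consecutive parts $\sigma_1,\dots,\sigma_L$. Each is the shortest with filler weight at least $p'_c$, as long as $\sigma$ lasts, and the last takes whatever remains. Apply induction to $W_c$ and the sequence $\sigma_c$ followed by $X_c$. Pack each gap by runs, and concatenate the results. This is feasible by Lemma 3 and the definitions of $r$ and $d$.

Every task has weight at most 1, so

$$\sum_c\min\{p_c+p'_c,\ v(\sigma_c)+v(X_c)\}\ge\min\Big\{\sum_cp'_c,\ v(\sigma)\Big\}+\sum_cv(X_c)-2L.$$

The sequences passed on have at most $\mathrm{runs}(\sigma)+L+\rho$ runs in total. The bound follows when $C''$ is large compared with $C'$. ∎

### 5.2. Analysis

**Lemma 8.** *If the optimum is $m>\Lambda$, the mean of $F_n(\mathcal T,0)$ over the strategies is at most $(h+O(\eta))m$.*

*Proof.* Fix an optimal balance. We build a tree of intervals of its workstations, the same for all strategies. Each node $J$ has a kept set $W(J)$ and a removed set $R(J)$. The root is the whole line, with $W=\mathcal T$ and $R=\emptyset$.

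*Removal.* For another node $J$, start from the convex set of those tasks of $J$ that its parent kept. Consider the large tasks of this set. While they have more than $M$ minimal elements, delete all the minimal elements. Then do the same with the maximal elements.

Let $W(J)$ be the hull of the surviving large tasks, and let $R(J)$ be the rest of the starting set. The survivors have at most $M$ minimal and $M$ maximal elements, so $W(J)\in\mathcal W$. The deleted tasks belong to $R(J)$ and form antichains of size above $M$. Hence a chain of $R(J)$ contains at most a fraction $1/M$ of its large tasks. The sets $R(J)$ are pairwise disjoint.

*Branching.* Cut $J$ in the middle. Also cut it after each workstation at which the accumulated weight of $R(J)$ first reaches $i\,\omega(R(J))/D$, for $0<i<D$. This gives at most $D+1$ children, each containing weight at most $\omega(R(J))/D+3$ of $R(J)$. A single workstation has itself as its only child.

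*Principal nodes.* Choose a residue modulo $D$ such that the sets $R(J)$ in the generations with this residue have total weight at most $3m/D$. Call the nodes of these generations, and the root, *principal*. Stop each branch at its first principal node of length at most $\Lambda$, which we call a *leaf*.

Nodes with lengths in $(2^i\Lambda,2^{i+1}\Lambda]$ are disjoint. There are therefore at most $2m/\Lambda$ principal nodes that are not leaves, and at most $2L_{max}m/\Lambda$ leaves.

For a principal node $I$, let $P_I$ be the integer part of the filler weight removed from its workstations, at $I$ or above. If $I$ is not a leaf, divide $W(I)$ using the kept sets of the next principal nodes below it as cells. Let $p_c$ be the integer part of the filler weight of $X$ that the optimum places in cell $c$. Let $p'_c=P_c-p_c$. Then $P_I-\sum p'_c\le L$.

*The weight in the gaps.* The set $X$ is the union of the sets $R(J)$ over the nodes below $I$, down to and including the cells. We construct a fractional assignment for Lemma 3. The tasks of $R(J)$ are left unassigned if $J$ is a cell.

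For any other $J$, convexity shows that each task of $R(J)$ has no predecessor in $W(J)$ or no successor in $W(J)$. Consider the tasks of the first kind. If the optimum places such a task in a child of $J$, then all cells in earlier children of $J$ are admissible for it.

Lay out the filler weight of these tasks along an interval, in the order of the optimal workstations. Shift it to the left by $\omega(R(J))/D+3$. Every portion that stays in the interval takes the place of a portion from an earlier child, and hence lands in an admissible cell. Shift the tasks of the second kind to the right in the same way.

The two shifts lose at most $2\omega(R(J))/D+6$. Rounding the capacities down loses at most 1 per cell. By Lemma 3, the filler weight in all gaps of all these divisions is at most

$$9m/D+O(DL_{max}\,m/\Lambda).$$

*Total.* There are at most $m/\delta$ large tasks, so the values $H$ in (8) sum to at most $m/(\delta M)$. For large $M$ and $\Lambda$, the gaps and the last two terms of (9) therefore contribute $O(\eta m)$ in total.

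The remaining terms are the values $F_0$ of the leaves and the weight of the removed tasks that are not fillers. Their sum is at most the sum, over the leaves, of the quantities $\Phi$ of Lemma 6. That lemma completes the proof. ∎

*Proof of Theorem 1.* There are polynomially many states and divisions. If the optimum is $m\le\Lambda$, label its workstations alternately rigid and double. Lemma 4 then gives $F_0(\mathcal T,0)\le3m/2$. Otherwise Lemma 8 applies.

Take $\eta$ small in terms of $\varepsilon$, and apply Lemma 7 with the empty sequence. Each recursive call contributes at least 1 to a value that is $O(n)$, so the construction is polynomial.

For SALBP-E, try the cycle times $(1+\varepsilon)^it_{max}$, capped at $\min\{ct_{max},t_{sum}\}$. Add empty workstations up to $m_{min}$ and keep the best result. One trial is at least the optimal cycle time and at most $1+\varepsilon$ times it. Rescaling $\varepsilon$ gives the claim. ∎

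## 6. Limits of approximation

### 6.1. A layered gap

We start from the cut gap of Bonnet (2026, Lemma 3), which builds on OpenAI (2026b). It is restated by Jansen and Ohnesorge (2027, Appendix A), and Rashkovits (2026) gives a version with explicit constants. We use the following rescaled form and do not reprove it.

**Theorem 9 (Bonnet; OpenAI).** *For every $H\ge1$ there are constants $W,\rho>0$ for which the following cases are NP-hard to distinguish. The input is a graph with non-negative rational edge weights of total at most $W$, and a rational probability distribution $\mu$ on its vertex set $V$.*

*Yes: some $S$ with $\rho\le\mu(S)\le1-\rho$ has cut weight at most $\mu(S)(1-\mu(S))$.*

*No: every $S$ has cut weight at least $H\mu(S)(1-\mu(S))$.*

**Lemma 10.** *Fix $K\ge2$ and $0<\varepsilon<1/2$. Consider digraphs with $K$ layers of a common, arbitrarily large size $n$, whose arcs go from each layer to the next. Unless P = NP, no polynomial procedure distinguishes the following cases.*

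*Yes: there is an integer* phase *that strictly increases along arcs, and whose distributions on any two layers are within total variation distance $\varepsilon$.*

*No: any two sets of at least $\varepsilon n$ nodes in consecutive layers are joined by an arc.*

*Proof.* We choose a small $\alpha>0$ in terms of $K$ and $\varepsilon$, then $H>16/(\alpha^2\varepsilon)$, and finally a large constant $R$.

*Regularisation.* Take an instance of Theorem 9. Let $\mu'$ be proportional to the weighted degrees, and put $\lambda=\rho/(4H)$ and $\nu=(1-\lambda)\mu+\lambda\mu'$. Add weight $\lambda H\mu'(u)\mu(v)$ to each pair $(u,v)$. The degrees are now at most $(2W+1)\nu/\lambda$.

Multiply all weights by $\gamma=\lambda/(2W+1)$, orient the edges at random, and add loops. This gives a symmetric distribution $\pi$ on pairs, with marginals $\nu$.

In the yes case, $\nu(S)(1-\nu(S))\ge\rho/4$, and $\pi$ crosses $S$ with probability at most $3\gamma\nu(S)(1-\nu(S))$. In the no case, integrate over the level sets of a function $f:V\to\mathbb R$. The weighted sum of $|f(u)-f(v)|$ before scaling is at least $(H/2)\,\mathbb E_{\nu\times\mu}|f(u)-f(v)|$. The triangle inequality then gives

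$$\mathbb E_\pi|f(u)-f(v)|\ge(\gamma H/4)\,\mathbb E_{\nu\times\nu}|f(u)-f(v)|.\tag{10}$$

We try the constantly many powers $s$ of $1/2$ in $[\sqrt\rho/4,1]$. In the yes case, one of them satisfies $s\le\sqrt{\nu(S)(1-\nu(S))}\le2s$. The no case will hold for all of them. Put $r=\lceil\alpha s\sqrt R\rceil$ and $N=\lceil\alpha\sqrt R/(\gamma s)\rceil$.

*Construction.* A *move* is a triple $(i,u,v)$, with $i$ uniform in $\{1,\dots,R\}$ and $(u,v)$ drawn from $\pi$. Applying it to $x\in V^R$ sets $x_i$ to $u$ or to $v$, at our choice.

A node of layer $j\in\{0,\dots,K-1\}$ is a point $x\sim\nu^R$ with a list of $jN$ independent moves. Its predecessors are obtained as follows. Apply and delete its last $N$ moves, from last to first. Then change at most $r$ entries, where an entry is a coordinate or a move.

There are polynomially many nodes. Replacing each by a number of copies proportional to its probability gives layers of equal polynomial size, with arbitrarily small constant error. We may therefore argue with probabilities.

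*Yes case.* Let $\varphi$ be the greatest number of coordinates in $S$ after all moves of a node are applied. Put $\sigma^2=R\nu(S)(1-\nu(S))$. On layer $j$, define

$$Z=(\varphi+2jr-R\nu(S))/\sigma.$$

Changing one entry changes $\varphi$ by at most 2, so $Z$ does not decrease along arcs.

At most $KN$ coordinates are overwritten. Given their positions, they change the count in $S$ independently, each with variance at most 1 and with mean at most the crossing probability. Hence $\varphi$ differs from the binomial count for $x$, in expected absolute value, by at most

$$3KN\gamma\sigma^2/R+\sqrt{KN}\le(6K\alpha+o(1))\sigma\qquad(R\to\infty).$$

Also $2jr\le(2K\alpha+o(1))\sigma$. By the central limit theorem, $Z$ is arbitrarily close in distribution to a standard normal variable on every layer, once $\alpha$ is small and $R$ is large.

Fix $Q$ large compared with $K/\varepsilon$, before choosing $\alpha$. The phase is $j$ plus the index of the interval containing $Z$, among $Q$ intervals of equal normal probability.

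*No case.* Suppose that sets $U$ in layer $j$ and $U'$ in layer $j+1$, each of probability at least $\varepsilon$, are joined by no arc. On layer $j$, let $g_0$ be the Hamming distance to $U$, divided by $r$ and capped at 1. For a list with $t$ further moves, let $g_t$ be the smaller of the two values of $g_{t-1}$ obtained by applying and deleting the last move.

Then $g_0=0$ on $U$ and $g_N=1$ on $U'$. Choosing a fixed endpoint of a move preserves the distribution $\nu^R$. Therefore $\Pr(g_t=0)$ does not decrease with $t$, and $\Pr(g_t=1)$ does not increase. Both are at least $\varepsilon$, so $\mathrm{Var}\,g_t\ge\varepsilon/2$.

Changing a coordinate changes $g_t$ by at most $1/r$, and changing a move changes it by at most $2/r$. Let $\Delta_i$ be the change caused by resampling coordinate $i$. The Efron–Stein inequality bounds the variance by half the sum of the mean squared changes over all entries. Thus, for large $R$,

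$$\sum_i\mathbb E|\Delta_i|\ge r\sum_i\mathbb E\Delta_i^2\ge r(\varepsilon-4KN/r^2)\ge r\varepsilon/2.$$

The minimum of two numbers is their mean minus half their distance. By (10),

$$\mathbb Eg_t-\mathbb Eg_{t+1}\ge\frac{\gamma H}{8R}\sum_i\mathbb E|\Delta_i|\ge\frac{\gamma Hr\varepsilon}{16R}.$$

The $N$ steps decrease the expectation by at least $\alpha^2H\varepsilon/16>1$, which is impossible. ∎

### 6.2. Application to line balancing

*Proof of Theorem 2.* Use the nodes of Lemma 10 as tasks and its arcs as precedence relations, with an accuracy $\varepsilon'$ chosen below. All tasks of a layer have the same time.

Suppose that one task from each layer fits into a common workstation. In the yes case, tasks of the same phase are unrelated. Balancing the phases one after another uses at most $(1+K\varepsilon')n$ workstations.

In the no case, suppose that a workstation holds at most $k_j$ tasks of layer $j$. Let $c_j$ be the first workstation by which $\varepsilon'n$ tasks of layer $j$ have been placed, and let $c_K$ be the last workstation. Fewer than $\varepsilon'n$ tasks of layer $j$ lie before $c_j$. Fewer than $\varepsilon'n$ lie after $c_{j+1}$, since otherwise an arc would point backwards. Every balance therefore has

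$$m\ge(1-2\varepsilon')\,n\sum_j\frac1{k_j}-K.\tag{11}$$

(a) Take $ct=1$, and give the layers times slightly above $1/s_1,\dots,1/s_K$, with sum at most 1. The numbers $k_j$ are $s_1-1,\dots,s_K-1$. The ratio between the two cases approaches $h$ for large $K$, small $\varepsilon'$ and large $n$. For SALBP-E, take $m_{min}=ct_{max}=1$ and add an unrelated task of time 1, which forces $ct=1$.

(b) Take $K=2$, times $1-\xi$ and $\xi$, accuracy $\varepsilon'=\xi/20$, and $m=\lceil(1+2\varepsilon')n\rceil$. In the yes case, cycle time 1 is feasible. In the no case, a cycle time below $2-2\xi$ would give $k_0=1$ and $k_1\le2/\xi$, contradicting (11) for large $n$. Take $\xi<\varepsilon/2$. For SALBP-E, put $m_{min}=m_{max}=m$. ∎

## 6.3. Scope of the instances

The instances in both reductions have bounded height, and their process times take boundedly many values. Unlike the bound of Queyranne (1985), these lower bounds do not come from the difficulty of partitioning numbers. They come from the difficulty of finding an order in which tasks of different sizes can be mixed.

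## 7. Conclusions and future research

SALBP-1 can be approximated within $h+\varepsilon$ in polynomial time. By Theorem 9, no ratio below $h$ is possible unless P = NP. For SALBP-E the answer depends on which quantity is bounded above. A bound on the cycle time gives the threshold $h$, whereas a bound on the number of workstations gives the threshold 2.

The degree of our polynomial grows very quickly with $1/\varepsilon$, so the procedure does not compete with practical heuristics. It would be useful to obtain a ratio close to $h$ with a simple rule. The threshold of SALBP-E with only a lower bound on the number of workstations also remains open.
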